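# Worst-Case Coverage Probability with Upper-Bounded Correlations Has Approximation Threshold 25/16

Claude

*Autonomous unpublished manuscript*

**Abstract**

In distributionally robust set covering, one needs the smallest probability with which the selected sets can cover an item. We study this quantity when the marginal coverage probabilities equal those of a reference distribution and all pairwise probabilities are at most those of the same distribution. We prove that it exceeds the weighted second-moment bound, which is a convex quadratic program, by a factor of at most 25/16. We also prove that approximating it within any smaller constant factor is NP-hard. More precisely, we determine the largest possible gap at every value of the second-moment bound, and show that the same curve is the limit for polynomial-time algorithms unless P = NP. If the reference distribution includes independent failures of probability $\eta$, the quadratic program also gives the worst-case *failure* probability within a factor $8/(3\eta)$. For minimum-cost covering without side constraints, these results give randomized bicriteria algorithms with logarithmic cost ratio.

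**Keywords:** ambiguous chance constraint, Boole's problem, hardness of approximation, second moment method, set covering.

## 1 Introduction

Let $N=\{1,\dots,n\}$ be a collection of columns (sets), and let $T\subseteq N$ be the random set of columns that succeed in covering a given item. The *moment matrix* $P$ of $T$ has entries $p_{ij}=\mathbb P[i,j\in T]$ and diagonal $p=(p_j)$. Given a moment matrix, we study the worst-case coverage probability

$$
\begin{aligned}
L(P):=\min_\nu\quad &\mathbb P_\nu[T\ne\emptyset]\\
\text{s.t.}\quad&\mathbb P_\nu[j\in T]=p_j&&\forall\, j\in N\\
&\mathbb P_\nu[i,j\in T]\le p_{ij}&&\forall\, i\ne j,
\end{aligned}\tag{1}
$$

where $\nu$ ranges over distributions on subsets of $N$. We call this the *correlation-bounded* model. For instance, if $P$ is computed from the detection records of $n$ sensors, then $L(P)$ is the detection probability that can be guaranteed as long as the individual rates persist and no correlation rises above its recorded value.

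With $m$ items, moment matrices $P^1,\dots,P^m$, column costs $\omega_j\ge0$ and tolerances $\epsilon_i\in(0,1)$, the corresponding probabilistic set covering problem is

$$
\mathrm{OPT}:=\min\Big\{\sum_{j\in S}\omega_j:\ S\subseteq N,\ \ L(P^i_S)\ge1-\epsilon_i\ \ \forall\, i=1,\dots,m\Big\}.\tag{2}
$$

Here $P_S$ is the principal submatrix on $S$, so the guarantee for $S$ uses the data on the selected columns only.

Ahmed and Papageorgiou [1] introduced scenario-free models for probabilistic set covering with correlations. They prescribe the pairwise probabilities exactly and replace the coverage probability by the bound of Kuai et al. [19]. This replacement is safe but not exact: the identity in Proposition 5 of their preprint holds in general only as an inequality (see [26, Example 1]). They assess the conservatism of the model by experiment. Two questions remain. How much coverage can a tractable model fail to certify, and could another tractable model do better?

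The bound used in [1] is nonincreasing in each $p_{ij}$, $i\neq j$. So are the second Bonferroni bound and the bounds of Chung and Erdős [7], Dawson and Sankoff [8] and de Caen [9]. Every valid lower bound with this property is at most $L(P)$, as one sees by applying it to a minimizer of (1). Thus $L$ is the ideal that all these bounds approximate, and we answer both questions for it.

The answer is in terms of the weighted second-moment bound, or *capacity*,

$$
C(P):=\max_{w\ge0}\ \big\{2p^\top w-w^\top Pw\big\}.\tag{3}
$$

Optimizing the scale of $w$ turns the objective into $(p^\top w)^2/w^\top Pw$, so this is the bound of Gallot [14] and Kounias [18] restricted to nonnegative weights. It is a convex quadratic program and can be computed in polynomial time. Define

$$
\Psi(c):=\begin{cases}
\frac{25}{16}\,c&0\le c\le\frac25\\[2pt]
\frac54-\frac1{4c}&\frac25\le c\le\frac12\\[2pt]
\frac34\big(c+c^{2/3}(1-c)^{1/3}\big)&\frac12\le c\le\frac89\\[2pt]
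1&\frac89\le c\le1.
\end{cases}
$$

This function is continuous, and it increases strictly from 0 to 1 on $[0,\frac89]$.

Bounding a union from low-order intersections is known as Boole's problem. Hailperin [15] expressed it as a linear program of exponential size. Many polynomial-size relaxations have been developed [4, 5, 19, 26], and they are compared mainly through dominance relations and computation. Kaski et al. [17] recently proved that computing the optimal bounds exactly is NP-hard even for consistent data. Their reduction for the minimum encodes fractional coloring and leaves some pairs unspecified. Sharp results are available under pairwise independence [22]. Models with *lower* bounds on the pairwise probabilities appear in [5, 25].

The closest precedents for a converse to the second moment method are due to Lyons [20], for percolation on trees, and Benjamini et al. [3], for Markov chains. They use the Markov property to show that a capacity is within a factor of two of a hitting probability. To our knowledge, no constant-factor approximation of (1) was known for arbitrary moment matrices.

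The contributions of this paper are as follows.

1. We prove that $C(P)\le L(P)\le\Psi(C(P))$ for every moment matrix, and that $\Psi$ is best possible at every point. In particular, capacity loses at most a factor $25/16$, and at most $1/4$ additively.
2. For every $c\in(0,\frac89]$ and small $\delta>0$, we prove that it is NP-hard to distinguish $L(P)\le c+\delta$ from $L(P)\ge\Psi(c)-\delta$. Unless P = NP, no polynomial-time lower bound on $L$ therefore has a better worst-case guarantee than (3).
3. When the reference distribution includes independent failures of probability $\eta$, we prove that $\frac{3\eta}8(1-C)\le1-L\le1-C$. This addresses the small tolerances typical of chance constraints.
4. For (2), we give a randomized algorithm with cost $O(\delta^{-2}\log 2m)\,\mathrm{OPT}$ and worst-case coverage at least $\Psi^{-1}(1-\epsilon_i)-\delta$. Coverage $\Psi^{-1}(1-\epsilon_i)+\delta$ cannot be guaranteed at any polynomial cost ratio unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

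The inequalities in (1) are essential. If they are replaced by equalities, capacity can lose a factor of order $n$, as we show at the end of Section 2.

Section 2 proves the upper bound on $L$, and Section 3 proves sharpness and hardness. Section 4 treats independent failures, and Section 5 treats problem (2). Two calculations and the combinatorial part of the reduction are in the appendices.

**Assumptions and Notation.** Every matrix $P$ is the moment matrix of some distribution, which the algorithms do not need to know. Columns with $p_j=0$ affect neither $L$ nor $C$ and are ignored. We write $w(T)=\sum_{j\in T}w_j$, $y_+=\max\{y,0\}$, and $\mathbb E[X;A]=\mathbb E[X\mathbf 1_A]$. For a finite nonnegative measure $\nu$ on subsets of $N$, its total mass is $|\nu|$, and $\nu_j=\nu\{T:j\in T\}$ and $\nu_{ij}=\nu\{T:i,j\in T\}$. To *thin a set at rate $z$* is to keep each of its elements independently with probability $z$.

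## 2 A Converse to the Second Moment Method

In this section we turn an optimal solution of (3) into a nearly worst-case distribution for (1). It is convenient to drop the normalization first.

**Proposition 1** *$L(P)$ is the minimum of $|\nu|$ over nonnegative measures with $\nu_j\ge p_j$ for all $j$ and $\nu_{ij}\le p_{ij}$ for all $i\ne j$.*

**Proof:** A minimizer of (1), restricted to nonempty sets, is such a measure and has mass $L(P)$. Conversely, take such a measure. We may assume $|\nu|\le1$, since $L(P)\le1$. For each $j$, delete $j$ from a suitable fraction of the sets containing it, so that $\nu_j=p_j$. No $\nu_{ij}$ increases. Adding mass $1-|\nu|$ at $\emptyset$ gives a feasible solution of (1) with value at most $|\nu|$. □

Multiplying the mass of a set by $g^2$ and thinning it at rate $1/g$ multiplies its contribution to the marginals by $g$. Its contribution to the pairs is unchanged. The next proposition lets $g$ depend on the set. Put $\varphi(g)=\max\{g,g^2\}$.

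**Proposition 2** *Let $\mu$ be a nonnegative measure with $\mu_{ij}\le p_{ij}$ for all $i\neq j$. Let $g\ge0$ satisfy $\sum_{T\ni j}g(T)\mu(T)\ge p_j$ for all $j$. Then $L(P)\le\sum_T\varphi(g(T))\mu(T)$.*

**Proof:** Give $T$ mass $\varphi(g(T))\mu(T)$, and thin it at rate $1/g(T)$ if $g(T)>1$. The resulting measure satisfies

$$
\nu_j=\sum_{T\ni j}g(T)\mu(T)\ge p_j,\qquad \nu_{ij}=\sum_{T\ni i,j}\min\{g(T),1\}\mu(T)\le p_{ij}.
$$

Now apply Proposition 1. □

A suitable $g$ comes from the optimality conditions of (3). The maximum in (3) is attained because $P$ is entrywise nonnegative with positive diagonal. A maximizer $w$ satisfies $Pw\ge p$ and $w^\top Pw=p^\top w=C(P)$. Hence, if $T$ has moment matrix $P$, the random variable $f=w(T)\ge0$ satisfies

$$
\mathbb E[f;\,j\in T]\ge p_j\quad\forall\, j,\qquad \mathbb E[1-f]=\mathbb E[(1-f)^2]=1-C(P).\tag{4}
$$

We will also use the following restatement of (3):

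$$
1-C(P)=\min_{w\ge0}\ \mathbb E\big[(1-w(T))^2\big].\tag{5}
$$

**Theorem 1** *Every moment matrix satisfies*

$$
C(P)\le L(P)\le\Psi(C(P)).
$$

*Moreover, $L(P)\le\frac{25}{16}C(P)$ and $L(P)\le C(P)+\frac14$.*

**Proof:** For every $w\ge0$ we have $\mathbf 1\{T\ne\emptyset\}\ge2w(T)-w(T)^2$. Taking expectations under a feasible $\nu$ gives $L(P)\ge C(P)$.

For the upper bounds, write $c=C(P)$ and let $f$ be as in (4). For $s\ge0$, put $y=s(f-1)$ and $g=(1+y)_+$. By (4), $\mathbb E[g;\,j\in T]\ge p_j$ for every $j$, so Proposition 2 gives $L(P)\le\mathbb E\,\varphi((1+y)_+)$. The following claim is verified in Appendix A.

**Claim 1** *Suppose that either (i) $\lambda=1$ and $\frac12\le\kappa\le\frac34$, or (ii) $0<\kappa\le\frac12$ and $\lambda=\frac1{4\kappa(1-\kappa)}$. Then $\varphi((1+y)_+)\le1+y+\lambda(y+\kappa)^2$ for all real $y$.*

By (4), $\mathbb Ey=-s(1-c)$ and $\mathbb Ey^2=s^2(1-c)$. Taking expectations in Claim 1 with $s=\kappa+\frac1{2\lambda}$ yields

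$$
L(P)\le1+\lambda\kappa^2c-(1-c)\Big(\kappa+\frac1{4\lambda}\Big).\tag{6}
$$

In case (i), the choices $\kappa=\frac34$ and $\kappa=\frac12$ give $\frac{25}{16}c$ and $c+\frac14$ for every $c$. If $c\in[\frac25,\frac12]$, then $\kappa=\frac{1-c}{2c}$ is allowed and gives $\frac54-\frac1{4c}$.

In case (ii), put $\tau=1-\kappa\in[\frac12,1)$. The right-hand side of (6) becomes

$$
\frac{3c}4+\frac c{4\tau}+(1-c)\tau^2.
$$

If $c\in[\frac12,\frac89)$, then $\tau=\frac12\big(\frac c{1-c}\big)^{1/3}$ is allowed and gives $\Psi(c)$. For $c\ge\frac89$ there is nothing to prove. □

**Remark.** No such theorem holds when the pairwise probabilities are prescribed exactly. Let $N=\{1,2\}\times\{1,\dots,\Lambda\}$. Let $T$ be uniform among the $\Lambda$ pairs $\{(1,r),(2,r)\}$ and the two sets $\{u\}\times\{1,\dots,\Lambda\}$. By symmetry, $C(P)=8\Lambda/(\Lambda+2)^2$. Under any distribution with the same moments, an outcome containing one of the pairs contains nothing else, because of the zero entries of $P$. The coverage probability is therefore at least $\Lambda/(\Lambda+2)$.

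## 3 Sharpness and Hardness

We now construct instances that approach the upper end of Theorem 1 when a certain graph has no large cliques. The same instances approach the lower end when the graph has a suitable distribution of large cliques. The moment matrix can be computed without knowing which case holds.

### 3.1 Layered Instances

**Definition 1** *A* block system *of width $d$ consists of a graph whose vertex set $\Omega$ is partitioned into $k$ blocks, a random clique $R$, and a random clique $D_b\subseteq b$ for each block $b$, such that:*

- *no clique has more than $d$ vertices in one block;*
- *$R$ has exactly one vertex in every block, and $|D_b|=d$;*
- *$q_u:=\mathbb P[u\in D_b]=d\,\mathbb P[u\in R]>0$ for every $u\in b$.*

*A* lift *of the system is a random set $R^*\subseteq\Omega$ with $\mathbb P[u\in R^*]=q_u$ for all $u$ and*

$$
\mathbb P[u,v\in R^*]=\begin{cases}d^2\,\mathbb P[u,v\in R]&u,v\text{ in different blocks}\\ \mathbb P[u,v\in D_b]&u,v\in b.\end{cases}\tag{7}
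$$

Fix $\alpha,\beta>0$ with $\alpha+\beta\le1$, and fix $t\ge2$ such that $\Lambda=tk/d$ is an integer. The *layered instance* has columns $N=\Omega\times\{1,\dots,\Lambda\}$. We say that column $(u,r)$ lies in layer $r$ and in the block of $u$. The reference distribution $\mu$ is as follows.

- With probability $\alpha$, choose a uniform layer $r$ and set $T=R\times\{r\}$. Then $|T|=k$.
- With probability $\beta$, choose a uniform block $b$ and set $T=D_b\times\{1,\dots,\Lambda\}$. Then $|T|=tk$.
- Otherwise set $T=\emptyset$.

Let $P$ be its moment matrix, and put $A=\alpha+\beta t$ and $B=\alpha+\beta t^2$.

**Proposition 3** *The layered instance has the following properties.*

*(a) $C(P)=A^2/B$.*

*(b) If $0<\theta\le1$, $k\ge d/\theta$, and every clique has at most $(1+\theta)k$ vertices, then $L(P)\ge(A-\beta t^2/4)/(1+\theta)$.*

*(c) If the system has a lift, $d\ge B/A$, and $\zeta:=\alpha/(\beta td)<1$, then $L(P)\le(1-\zeta)^{-2}A^2/B$.*

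**Proof:** (a) Since $1/k=t/(d\Lambda)$, each column $j=(u,r)$ satisfies

$$
p_j=\frac{q_u}{d\Lambda}A,\qquad\sum_ip_{ij}=\mathbb E[\,|T|;\,j\in T]=\frac{q_u}{d\Lambda}kB.
$$

Thus the constant vector $w_j=A/(kB)$ solves $Pw=p$ and is optimal in (3). Its value is $p^\top w=\frac A{kB}\mathbb E|T|=A^2/B$.

(b) Let $e(T)$ be the number of ordered pairs of elements of $T$ that lie in different layers, and set

$$
F(T)=\frac{|T|}k-\frac{e(T)}{4k^2}.
$$

Let $\nu$ be feasible for (1) and suppose $\nu(T)>0$. Then $p_{ij}>0$ for all $i,j\in T$. Hence any two elements of $T$ share a layer or a block, and the elements in any one layer form a clique.

If $T$ lies in one layer, then $F(T)=|T|/k\le1+\theta$. Otherwise, two elements of $T$ lie in different layers and so share a block $b$. Every other element differs in layer from at least one of these two, so it also lies in $b$. Each layer then contains at most $d$ elements of $T$, and $e(T)\ge|T|(|T|-d)$. With $\sigma=|T|/k$, we get

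$$
F(T)\le\Big(1+\frac d{4k}\Big)\sigma-\frac{\sigma^2}4\le\Big(1+\frac d{4k}\Big)^2\le1+\theta.
$$

Since $F(\emptyset)=0$ and the pair terms of $F$ have nonpositive coefficients,

$$
(1+\theta)\,\mathbb P_\nu[T\ne\emptyset]\ge\mathbb E_\nu F\ge\mathbb E_\mu F\ge\alpha+\beta(t-t^2/4).
$$

(c) Put $g_1=A/B$ and $g_2=tA/B$, so that $dg_1\ge1$ and $g_2\ge1$. Let $\nu$ be the sum of the following measures:

- for each layer $r$, mass $\alpha g_1^2/\Lambda$ distributed as $R^*\times\{r\}$ thinned at rate $1/(dg_1)$;
- for each block $b$, mass $(1-\zeta)\beta g_2^2/k$ distributed as $D_b\times\{1,\dots,\Lambda\}$ thinned at rate $1/g_2$.

Then $|\nu|\le\alpha g_1^2+\beta g_2^2=A^2/B$. For $j=(u,r)$,

$$
\nu_j\ge(1-\zeta)\frac{q_u}{d\Lambda}(\alpha g_1+\beta tg_2)=(1-\zeta)p_j.
$$

Now take distinct columns $i=(u,r)$ and $j=(v,r')$, and use (7). If they share only a layer, then $\nu_{ij}=\frac\alpha\Lambda\mathbb P[u,v\in R]=p_{ij}$. If they share only a block, then $\nu_{ij}=(1-\zeta)p_{ij}$. If they share neither, then $\nu_{ij}=0$. If they share both, then

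$$
\nu_{ij}=\Big(\frac\alpha{\Lambda d^2}+\frac{(1-\zeta)\beta}k\Big)\mathbb P[u,v\in D_b]=\frac\beta k\,\mathbb P[u,v\in D_b]=p_{ij}.
$$

Proposition 2, applied to $\nu$ with the constant function $g=1/(1-\zeta)$, completes the proof. □

The parameters can be chosen to trace the curve $\Psi$, as shown in Appendix A.

**Claim 2** *For every $c\in(0,\frac89]$ and $\delta>0$, there are rational $\alpha,\beta>0$ and $t\ge2$, with $\alpha+\beta\le1$, such that $|A^2/B-c|<\delta$ and $A-\beta t^2/4>\Psi(c)-\delta$.*

**Corollary 1** *For every $c\in(0,1]$, there is a sequence of moment matrices along which $C(P)\to c$ and $L(P)\to\Psi(c)$.*

**Proof:** For $c\le\frac89$, take the system of width 1 on a complete graph with $k$ singleton blocks, with $R=\Omega$ and $D_b=b$. Let $k\to\infty$ with $tk$ integral, and combine Claim 2, Proposition 3(a,b) and Theorem 1.

For $c\ge\frac89$, take two columns with $p_1=p_2=(1+z)/2$ and $p_{12}=z$. Then $L(P)=1$, and $C(P)=(1+z)^2/(1+3z)$ ranges over $[\frac89,1]$ as $z$ ranges over $[0,\frac13]$. □

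### 3.2 No Efficient Bound Does Better

The next proposition supplies block systems for which it is hard to tell whether part (b) or part (c) of Proposition 3 applies.

**Proposition 4** *Fix integers $d\ge2$ and $k_0\ge1$, and fix $\theta>0$. Every 3SAT formula can be mapped to a block system of width $d$, with $k$ a positive multiple of $k_0$, such that:*

*(a) the graph, and all single and pairwise probabilities of $R$ and the $D_b$, are computable in polynomial time;*

*(b) if the formula is satisfiable, the system has a lift;*

*(c) if it is unsatisfiable, every clique has at most $(1+\theta)k$ vertices.*

**Proof:** See Appendix B. □

**Theorem 2** *For every $c\in(0,\frac89]$ and $\delta>0$, there is a polynomial-time map from 3SAT formulas to rational moment matrices $P$ with $|C(P)-c|\le\delta$, such that*

$$
\text{satisfiable}\ \Rightarrow\ L(P)\le c+\delta,\qquad\quad\text{unsatisfiable}\ \Rightarrow\ L(P)\ge\Psi(c)-\delta.
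$$

**Proof:** Fix $\alpha,\beta,t$ from Claim 2. Choose $d\ge\max\{2,B/A\}$ so large that $\zeta<1$ and $(1-\zeta)^{-2}A^2/B\le c+\delta$. Choose $\theta\in(0,1]$ so small that $(A-\beta t^2/4)/(1+\theta)\ge\Psi(c)-\delta$. Choose $k_0\ge d/\theta$ with $tk_0/d$ integral.

Apply Proposition 4 and output the moment matrix of the layered instance. This matrix is computable from the single and pairwise probabilities of $R$ and the $D_b$. Proposition 3 gives all three conclusions. □

Taking $c=\frac25$ and $c=\frac12$ gives the two thresholds.

**Corollary 2** *$L(P)$ can be approximated within a factor $25/16$ in polynomial time, and approximation within any smaller constant factor is NP-hard. Unless P = NP, the smallest worst-case additive error of a polynomial-time lower bound on $L(P)$ is $1/4$.*

## 4 Independent Failures

Theorem 1 gives no relative guarantee on the failure probability $1-L(P)$. By Theorem 2 with $c=\frac89$, no constant-factor guarantee is possible in general unless P = NP. The situation changes when each column also has its own source of failure.

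**Definition 2** *For $\eta\in(0,1)$, a matrix is* $\eta$-noisy *if it is the moment matrix of a random set obtained by thinning an arbitrary random set $Y$ at rate $1-\eta$.*

Principal submatrices inherit this property. It holds for the Bernoulli mixtures studied in [1], with any number of components, whenever all conditional success probabilities are at most $1-\eta$.

**Theorem 3** *If $P$ is $\eta$-noisy, then*

$$
\tfrac{3\eta}8\,(1-C(P))\le1-L(P)\le1-C(P).
$$

**Proof:** The right inequality is part of Theorem 1. For the left one, let $Y_z$ denote $Y$ thinned at rate $z$, and let $e_z$ be one minus its capacity. Substituting $w=v/z$ in (5) and conditioning on $Y$ gives

$$
e_z=\min_{v\ge0}\Big\{\mathbb E[(1-v(Y))^2]+\Big(\frac1z-1\Big)\sum_jv_j^2\,\mathbb P[j\in Y]\Big\}.\tag{8}
$$

Take $z=(1-\eta)/(1-\eta/2)$. The coefficient $1/z-1$ is half of its value at rate $1-\eta$, so $e_z\ge\frac12(1-C(P))$.

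Let $f$ satisfy (4) for $Y_z$, and put $g=1+\frac\eta2(f-1)$. Since $f\ge0$, we have $g\ge1-\eta/2$. Weight the law of $Y_z$ by $g^2$ and thin at rate $(1-\eta/2)/g$. The resulting measure satisfies

$$
\nu_j=(1-\tfrac\eta2)\,\mathbb E[g;\,j\in Y_z]\ge p_j,\qquad\nu_{ij}=(1-\tfrac\eta2)^2\,\mathbb P[i,j\in Y_z]=p_{ij}.
$$

By (4), its mass is

$$
\mathbb Eg^2=1-(\eta-\eta^2/4)\,e_z\le1-\tfrac{3\eta}8(1-C(P)).
$$

Now apply Proposition 1. □

**Example.** The linear dependence on $\eta$ is necessary. If $Y$ is uniform on $\{1\}$, $\{2\}$ and $\{1,2\}$, then $1-L(P)=(2\eta+\eta^2)/3\le\eta$, while (8) gives $1-C(P)\ge e_1=\frac19$.

## 5 Selecting the Columns

We return to problem (2), which we assume is feasible. Let $c_i=\Psi^{-1}(1-\epsilon_i)\in(0,\frac89)$. Theorems 1 and 3 allow us to replace each ambiguous chance constraint by a capacity constraint. The resulting problem can be handled by two standard tools, the perspective relaxation [13] and randomized rounding [21].

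**Theorem 4** *There are randomized polynomial-time algorithms that, with probability at least $2/3$, return a set $S$ with the following guarantees.*

*(a) For any fixed $\delta\in(0,1)$, the cost is $O(\delta^{-2}\log2m)\,\mathrm{OPT}$, and $L(P^i_S)\ge c_i-\delta$ for all $i$.*

*(b) If every $P^i$ is $\eta$-noisy for a given $\eta$, the cost is $O(\eta^{-1}\log2m)\,\mathrm{OPT}$, and $1-L(P^i_S)\le6\epsilon_i/\eta$ for all $i$.*

**Proof:** For (a), set $e_i=1-c_i$, $v_i=1$ and $\Gamma=18/\delta^2$. For (b), set $e_i=8\epsilon_i/(3\eta)$, $v_i=e_i/\eta$ and $\Gamma=9/\eta$. With the convention $0/0=0$, consider the second-order cone program

$$
\begin{aligned}
\min\quad&\textstyle\sum_j\omega_jx_j\\
\text{s.t.}\quad&1-2(p^i)^\top w^i+(w^i)^\top P^iw^i\le e_i&&\forall\, i\\
&\textstyle\sum_jp^i_j\,(w^i_j)^2/x_j\le v_i&&\forall\, i\\
&x\in[0,1]^n,\quad w^i\ge0&&\forall\, i.
\end{aligned}\tag{9}
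$$

We first show that its value is at most OPT. Let $x$ be the indicator of an optimal set $S^*$, and let $w^i$ be optimal in (3) for $P^i_{S^*}$, extended by zeros. Let $T^i$ have moment matrix $P^i$. The left-hand side of the first constraint is $\mathbb E[(1-w^i(T^i))^2]=1-C(P^i_{S^*})$. It is at most $e_i$ by Theorem 1 in case (a) and by Theorem 3 in case (b).

In case (a), the second constraint follows from $\sum_jp^i_j(w^i_j)^2\le(w^i)^\top P^iw^i\le1$. In case (b), conditioning on the set before thinning gives $\eta\sum_jp^i_j(w^i_j)^2\le\mathbb E[(1-w^i(T^i))^2]\le e_i$.

Now take an optimal solution of (9). Include each $j$ in $S$ independently with probability $y_j=\min\{1,\Gamma x_j\}$. Put $\widehat w^i_j=w^i_j/y_j$ for $j\in S$ and $\widehat w^i_j=0$ otherwise. By independence,

$$
\mathbb E\big[(\widehat w^i-w^i)^\top P^i(\widehat w^i-w^i)\big]=\sum_{j:\,y_j>0}p^i_j(w^i_j)^2\Big(\frac1{y_j}-1\Big)\le\frac{v_i}\Gamma.
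$$

With probability at least $\frac12$, this quadratic form is at most $2v_i/\Gamma$. In that event, (5) and the triangle inequality in $L^2$ give

$$
1-C(P^i_S)\le\big(\sqrt{e_i}+\sqrt{2v_i/\Gamma}\big)^2.
$$

The right-hand side is at most $e_i+\frac79\delta$ in case (a) and at most $5.8\,\epsilon_i/\eta$ in case (b). The remaining slack allows (9) to be solved to finite precision.

Return the union of $\lceil\log_26m\rceil$ independent samples. Capacity is nondecreasing in $S$, so with probability at least $\frac56$ every item meets its bound. By Markov's inequality, with probability at least $\frac56$ the cost is at most $6\Gamma\lceil\log_26m\rceil\,\mathrm{OPT}$. Since $L\ge C$, the theorem follows. □

The order $\log m$ is unavoidable for any positive coverage guarantee, because 0–1 data encode ordinary set covering [10]. The coverage level in part (a) is also optimal.

**Proposition 5** *Fix $\epsilon\in(0,1)$ and $\delta>0$, and let $c=\Psi^{-1}(1-\epsilon)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm for (2) with $m=1$ returns, with probability $2/3$, a set $S$ with $L(P_S)\ge c+\delta$ and cost at most $\mathrm{poly}(n)\,\mathrm{OPT}$.*

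**Proof:** Apply Theorem 2 at a point slightly above $c$, with a sufficiently small error. Satisfiable formulas then give $L(P)<c+\delta$, and unsatisfiable ones give $L(P)\ge1-\epsilon$. Give these $n$ columns unit cost. Add one column that always covers the item, with cost exceeding $n$ times the claimed ratio.

If the formula is unsatisfiable, then $\mathrm{OPT}\le n$, so a successful run omits the new column. If it is satisfiable, a successful run includes the new column, because $L(P_S)$ is nondecreasing in $S$. □

## Appendix A

**Proof of Claim 1:** In both cases $\lambda\ge1$ and $\kappa\le\frac34$. For $y\le-1$, the left-hand side is 0 and the right-hand side is at least

$$
1+y+(y+\kappa)^2=\big(y+\kappa+\tfrac12\big)^2+\tfrac34-\kappa\ge0.
$$

For $-1\le y\le0$, the left-hand side is $1+y$ and the claim is immediate. For $y\ge0$, the right-hand side minus the left-hand side is

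$$
(\lambda-1)y^2+(2\lambda\kappa-1)y+\lambda\kappa^2.
$$

In case (i) all its coefficients are nonnegative. In case (ii) it equals $\lambda((1-2\kappa)y-\kappa)^2$. □

**Proof of Claim 2:** By continuity it suffices to find real parameters.

For $c\in(\frac12,\frac89]$, choose $t\ge2$ with $c=t^3/(t^3+(t-1)^3)$. Set $\beta=1/(t^2-t+1)$ and $\alpha=1-\beta$. Then $A=\beta t^2$ and $B=\beta t(2t-1)$. Since $t^3+(t-1)^3=(2t-1)/\beta$, we get $A^2/B=c$ and

$$
\Psi(c)=\frac34\cdot\frac{t^3+t^2(t-1)}{t^3+(t-1)^3}=\frac34\beta t^2=A-\frac{\beta t^2}4.
$$

For $c\in[\frac25,\frac12]$, set $\beta=(1-c)/(ct^2)$ and $\alpha=1-\beta$, and let $t\to\infty$. Then $A\to1$, $B\to1/c$, and $A-\beta t^2/4\to1-\frac{1-c}{4c}=\Psi(c)$.

For $c<\frac25$, take the parameters for $\frac25$ and multiply $\alpha$ and $\beta$ by $5c/2$. This multiplies both $A^2/B$ and $A-\beta t^2/4$ by $5c/2$. □

## Appendix B

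Here we prove Proposition 4. The graph is a consistency graph in the sense of Feige et al. [12], built on a many-prover game like that of Feige [11]. The pairwise probabilities of the lift must not depend on the unknown satisfying assignment. We arrange this with Shamir's secret sharing [24] and with local views whose consistency is tested in pairs, as in Ishai et al. [16]. Broadbent and Grilo [6] used locally simulatable proofs for a related purpose, to prove hardness of a quantum marginal problem. The additional requirement here is that, for unsatisfiable formulas, the explicit clique $R$ is within a factor $1+\theta$ of maximum size.

### Label Cover

We use the following standard consequence of the PCP theorem [2] and parallel repetition [23], applied to the regular formulas of [11].

> For every $\gamma>0$ there are a constant $K$ and a polynomial-time map from 3SAT formulas to biregular bipartite graphs $(U,V,E)$, with degrees between 1 and $K$, together with a label set $\Sigma$ of size at most $K$ and a map $\pi_{vu}:\Sigma\to\Sigma$ for each edge. A labeling $\ell:U\cup V\to\Sigma$ satisfies the edge $uv$ if $\pi_{vu}(\ell(v))=\ell(u)$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, no labeling satisfies more than a fraction $\gamma$ of the edges.

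Take $\gamma=\theta/(2d^3)$. An *agent* is a pair $a=(v,i)\in V\times\{1,\dots,d\}$. A *test* is a tuple $h=(u;v_1,\dots,v_d)$ with $u\in U$ and each $v_i$ adjacent to $u$; repetitions are allowed. The $d$ agents of $h$ are the pairs $a=(v_i,i)$, and for these we write $a\in h$ and $\pi_{a,h}=\pi_{v_iu}$. Let $H$ be the set of tests. Each agent belongs to at most $K^d$ tests.

**Lemma 1** *Suppose the formula is unsatisfiable, and assign a label $\ell_a\in\Sigma$ to each agent. Then, for all but a fraction $d^2\gamma$ of the tests $h$, the $d$ values $\pi_{a,h}(\ell_a)$, $a\in h$, are distinct.*

**Proof:** Fix positions $i\ne i'$. Label each $v\in V$ by $\ell_{(v,i)}$. Label each $u\in U$ by $\pi_{v'u}(\ell_{(v',i')})$, where $v'$ is a uniform random neighbor of $u$. By regularity, the expected fraction of satisfied edges equals the fraction of tests whose values at positions $i$ and $i'$ agree. This fraction is therefore at most $\gamma$. Sum over the pairs of positions. □

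### The graph

Choose a multiple $Q$ of $k_0$ with

$$
Q\ge\frac2\theta\big(d^2+d(2K+2)\big).
$$

Fix a prime field $\mathbb F$ with more than $\max\{Q,K\}$ elements and a set $X\subseteq\mathbb F\setminus\{0\}$ of size $Q$. Identify $\Sigma$ with a subset of $\mathbb F$.

A *slot* is a triple $(a,h,x)$ with $a\in h$ and $x\in X$. It belongs to agent $a$ and to block $(h,x)$. There are $k=|H|Q$ blocks, and each has $d$ slots, which belong to distinct agents.

A *word* of agent $a$ is determined by polynomials $G$ and $g_h$ (one for each $h\ni a$) over $\mathbb F$, of degree at most two, such that

$$
G(0)\in\Sigma,\qquad g_h(0)=\pi_{a,h}(G(0)).
$$

The word assigns to slot $s=(a,h,x)$ the *symbol* $z_s=(G(x),g_h(x))\in\mathbb F^2$.

A *check* of $a$ is a set $J$ of at least three slots of $a$, together with functions $\chi_s:\mathbb F^2\to\mathbb F$ for $s\in J$, such that

$$
\sum_{s\in J}\chi_s(z_s)=0\tag{10}
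$$

for every word of $a$. We use all checks. Their number per agent is bounded by a constant.

A *view* at slot $s$ consists of a symbol $z\in\mathbb F^2$ and, for each check $(J,\chi)$ with $s\in J$, a *row* $(\phi_{ss'})_{s'\in J\setminus\{s\}}$ of field elements with sum $\chi_s(z)$.

The vertices of the graph are the pairs (slot, view), and each lies in the block of its slot. Two vertices are adjacent unless one of the following holds:

1. They have the same slot.
2. They lie in the same block and their symbols have different second coordinates.
3. Their slots $s\ne s'$ lie in a common check for which $\phi_{ss'}\ne-\phi_{s's}$.

The graph has polynomial size. By rule 1, a clique has at most $d$ vertices in each block.

### The random cliques

A *run* of agent $a$ with label $\ell\in\Sigma$ generates views at all slots of $a$. First choose $G$ and the $g_h$ independently and uniformly subject to $G(0)=\ell$ and $g_h(0)=\pi_{a,h}(\ell)$. This fixes the symbols. Then, independently for each check, choose a uniform array $(\phi_{ss'})_{s\ne s'\in J}$ subject to $\phi_{ss'}=-\phi_{s's}$ and to row sums $\chi_s(z_s)$.

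**Lemma 2** *Runs are well defined. The view at any one slot is uniform, and the joint law of the views at any two slots does not depend on $\ell$. Given all the polynomials, the view at a slot is uniform among the views with its symbol.*

**Proof:** Fix a word, a check, and two of its slots $s,s'$. Prescribe their rows arbitrarily, subject to the correct sums and to $\phi_{ss'}=-\phi_{s's}$. This is possible because $|J|\ge3$. By (10), the residual row sums on the nonempty set $J\setminus\{s,s'\}$ add up to zero. They can therefore be realized by an antisymmetric array supported on a star.

Thus valid arrays exist, and the affine map from valid arrays to such pairs of rows is onto. The two rows are consequently uniform on a set that depends only on $z_s$ and $z_{s'}$. Since $|J|\ge3$, each single row is uniform subject to its sum.

The symbols at two slots involve each polynomial at no more than two nonzero points. The values of a uniform polynomial of degree at most two at two distinct nonzero points are independent and uniform, whatever its constant term. So the joint law of the two symbols does not depend on $\ell$, and neither does that of the two views. Finally, a single symbol is uniform, and all symbols at a slot have equally many views. □

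To generate $R$, fix any label $\ell_0$ and perform independent runs of all agents with that label. Independently of the runs and of each other, the blocks each select one uniform slot. Let $R$ consist of the selected slots with their views. It has one vertex per block, and rule 3 never applies within a run, so $R$ is a clique.

To generate $D_b$, choose a uniform element of $\mathbb F$. At each of the $d$ slots of $b$, independently choose a uniform view whose symbol has that element as its second coordinate. The slots belong to distinct agents, so $D_b$ is a clique.

For a vertex $u\in b$, let $q_u$ be the reciprocal of the number of views at its slot. Then $\mathbb P[u\in D_b]=q_u$ and $\mathbb P[u\in R]=q_u/d$, so we have a block system. Each single or pairwise probability involves at most two agents and can be computed by an enumeration of constant size. This proves part (a).

### Satisfiable formulas

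Let $\ell$ satisfy every edge. For each test $h=(u;v_1,\dots,v_d)$, choose *one* uniform polynomial $g_h$ of degree at most two with $g_h(0)=\ell(u)$, and give it to all agents of $h$. Each agent $(v,i)$ chooses its own $G$ with $G(0)=\ell(v)$, and its own arrays. All the polynomials are independent, and the arrays are independent given the polynomials. Since $\ell$ satisfies every edge, each agent performs a run with label $\ell(v)$.

Let $R^*$ consist of all slots with their views. By Lemma 2, its marginals are the numbers $q_u$. To verify (7), consider two distinct slots.

- If they belong to the same agent, they lie in different blocks. By Lemma 2, their views have the same joint law as in the runs that generate $R$.
- If they belong to different agents and different blocks, their four symbol coordinates are independent and uniform. This includes the case of a common test, where $g_h$ is evaluated at two distinct nonzero points. The views are therefore independent and uniform, as in the runs that generate $R$.
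- If they lie in the same block $b$, they share a uniform second coordinate. Given that coordinate, the views are independent and uniform, as in $D_b$.

In the first two cases, $R$ selects both slots with probability $1/d^2$, independently of the views. For two distinct vertices at the same slot, both sides of (7) vanish. Hence $R^*$ is a lift, which proves part (b).

### Unsatisfiable formulas

Fix a clique. Call a slot *occupied* if the clique has a vertex there, and let $z_s=(z_s^1,z_s^2)$ be the symbol of that vertex. If all slots of a check are occupied, then (10) holds for these symbols, because the entries of their rows cancel in pairs by rule 3.

Call a pair $(a,h)$ *heavy* if at least $2K+2$ of the slots $(a,h,x)$ are occupied.

**Lemma 3** *There are labels $\ell_a\in\Sigma$ such that, for every heavy pair $(a,h)$, some polynomial $\widehat g_{a,h}$ of degree at most two satisfies $\widehat g_{a,h}(0)=\pi_{a,h}(\ell_a)$ and $z_s^2=\widehat g_{a,h}(x)$ at every occupied slot $s=(a,h,x)$.*

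**Proof:** Label an agent arbitrarily if it is in no heavy pair. Otherwise, choose three occupied slots from one of its heavy pairs, and let $\widehat G_a$ be the polynomial of degree at most two that interpolates their first coordinates. In every word of $a$, the first coordinate at any fourth slot is the linear combination of these three given by Lagrange interpolation. This identity is a check. Hence $z_s^1=\widehat G_a(x)$ at every occupied slot $s=(a,h',x)$, whatever the test $h'$.

For each heavy pair $(a,h)$, the same argument on second coordinates within $h$ gives a polynomial $\widehat g_{a,h}$ that matches the occupied slots $(a,h,x)$.

It remains to identify the constant terms. Let $Z(y)=\prod_{\ell\in\Sigma}(y-\ell)$, and let $\Pi$ be a polynomial of degree less than $K$ that agrees with $\pi_{a,h}$ on $\Sigma$. Take a set $J$ of $2K+2$ occupied slots $(a,h,x)$. Let $\lambda_s$, $s\in J$, be the Lagrange coefficients that recover the value at 0 of any polynomial of degree at most $2K+1$ from its values at the corresponding points $x$.

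For every word of $a$, the polynomials $Z\circ G$ and $\Pi\circ G-g_h$ have degree at most $2K$ and vanish at 0. Therefore

$$
\sum_{s\in J}\lambda_sZ(z_s^1)=0\qquad\text{and}\qquad\sum_{s\in J}\lambda_s\big(\Pi(z_s^1)-z_s^2\big)=0
$$

are checks, and they hold for the clique. They state that $Z(\widehat G_a(0))=0$ and $\widehat g_{a,h}(0)=\Pi(\widehat G_a(0))$. Set $\ell_a=\widehat G_a(0)$. □

Consider a test $h$ for which the values $\pi_{a,h}(\ell_a)$ are distinct. The polynomials $\widehat g_{a,h}$ of its heavy pairs are then distinct, so any two of them agree at no more than two points. Let $n_x$ be the number of occupied slots $(a,h,x)$ with $(a,h)$ heavy. By rule 2, the polynomials of these $n_x$ agents agree at $x$. Hence

$$
\sum_{x\in X}n_x\le\sum_{x\in X}\Big(1+\binom{n_x}2\Big)\le Q+2\binom d2\le Q+d^2.
$$

The pairs $(a,h)$ that are not heavy contribute at most $d(2K+2)$ further occupied slots.

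By Lemma 1, there are at most $d^2\gamma|H|$ other tests, and each has $dQ$ slots. The clique therefore has at most

$$
|H|Q\Big(1+\frac{d^2+d(2K+2)}Q+d^3\gamma\Big)\le(1+\theta)k
$$

vertices. This proves part (c) and completes the proof of Proposition 4. □
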